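# Unsupervised Disentanglement and Universal Multiple Access

Claude

*Autonomous unpublished manuscript*

***Abstract*—Misra and Weissman modeled clustering as the decoding of an unknown random code sent over an unknown channel. Data with several simultaneous causes correspond to a channel with several senders. We construct one decoder that knows neither the number of senders, nor their codebooks, alphabets and rates, nor the memoryless channel, and that recovers every transmitted codeword in almost every block, up to relabeling. It succeeds throughout the interior of the rate region of a fully informed receiver. The number of unlabeled outputs need only outgrow the sum of the codebook sizes, rather than their product. Neither the region nor this sample size can be improved in general. The result covers factorial learning and sparse coding under unknown, noisy, nonlinear mixing. It also reaches beyond similarity measures: in some decodable systems, every group of outputs up to an exponential size is distributed as pure noise.**

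## I. Introduction

A receiver on a multiple-access channel ordinarily knows how many senders there are, what their codebooks contain, and how their signals are combined. Take all of this away, and leave it with $N$ output blocks of length $n$ and three facts:

- **A1** Some number $K$ of senders use randomly generated codebooks. The alphabets, distributions and rates are unknown, as is whether any senders share a codebook.
- **A2** In each block every sender transmits one codeword. The choices are roughly uniform, and i.i.d. from block to block.
- **A3** The $K$ codewords are combined by an unknown discrete memoryless channel.

Can the receiver tell the senders apart and follow each of them?

Misra and Weissman [1], [2] posed the single-sender version as a model of unsupervised learning. The names of the messages cannot be recovered, so they asked for the *pattern* [3]: which blocks carry the same message. Given an infinite output stream, their decoder finds it at every rate below $I(X;Y)$. We determine what can be learned when each observation has several causes, and how much data is needed.

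### A. Disentanglement via Multiple Access

Conditions A1–A3 contain three classical learning problems. With one sender, the problem is *clustering*. With a private codebook for each sender, it is *factorial learning* [4], [5], now usually called disentanglement. With one shared codebook, it is *sparse coding*: each observation combines $K$ atoms from an exponentially large dictionary.

The last two problems do not reduce to the first. If the senders have $M_1,\dots,M_K$ codewords, there are on the order of $\prod_k M_k$ clusters. Even a perfect clustering would not say which clusters have a cause in common.

We show that the individual causes can be recovered as soon as $N/\sum_k M_k\to\infty$, however slowly, and that ignorance of the system costs nothing in rate. For $K\ge2$ this includes samples in which almost every block carries a combination that appears nowhere else.

### B. Patterns without Similarity

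A central question of [1] is whether there is an optimal measure of similarity. The answer proposed there is the minimum partition information, which scores a group of about $\log n$ outputs by their mutual dependence.

With several senders there may be no such dependence to score. Let three binary senders of rate $R$ be added modulo two, and take $N\approx n2^{nR}$. We show that every group of up to about $2^{nR}/n^2$ outputs is exactly uniform, whether or not its members share codewords. The sample as a whole is nevertheless decodable.

Our decoder therefore compares explanations of the entire sample. The main step is a rigidity theorem: two random-looking codes that describe the same outputs equally concisely have essentially the same codewords. Its proof applies the grouping idea of [1] to grids of codeword combinations that need never have been transmitted.

### Related Work

For $K=1$, the closest finite-sample result is that of Romanov, Bendory and Ordentlich [6]. They estimate the random centers of a Gaussian mixture from linearly many samples at all rates below capacity, when the noise level and number of centers are known. Partition information is applied to image clustering in [7], and error exponents for a fixed number of clusters are bounded in [8].

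Goppa's universal decoder [9] has multiple-access versions [10]. Shared codebooks and unknown numbers of senders are studied in random access [11], [12]. In these works the receiver knows the codebooks.

For linear mixing, dictionaries can be identified by sampling every support [13], and square dictionaries from nearly linearly many samples [14]. Incoherent dictionaries can be learned by testing pairs of samples for a common atom [15]. Under unrestricted nonlinear mixing, disentanglement is impossible [16], [17]. Positive results impose structure, such as linear mixing followed by scalar distortions [18], or conditions on which measurements see which factors [19]. Here every coordinate may depend on every factor through an arbitrary channel. We know of no earlier result that attains the multiple-access region with unknown codebooks.

Several tools are borrowed. The decoder is of minimum description length type [4], [20]. Our packing condition extends one of Csiszár and Narayan [21], and is verified by a moment method as in [22]. Grids are counted as in Erdős [23] and organized by a theorem of Rado [24].

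## II. Preliminaries

### A. Problem Setting

Logarithms are binary, $[a]=\{1,\dots,a\}$, and $h_b$ is the binary entropy. For strings of length $n$, the quantities $\hat H$ and $\hat I$ are computed from the joint type. We use the method of types freely [25]. In particular, at most $2^{nH_Q(V|U)}$ strings $v$ have joint type $Q$ with a given $u$, and a memoryless channel with input $u$ gives $v$ probability at most $2^{-n\hat H(v|u)}$. "With high probability" means with probability tending to one as $n\to\infty$.

A *system* has $K$ senders, each assigned to a codebook. The codebook of sender $k$ has a finite alphabet $\mathcal X_k$, a distribution $p_k$, a rate $R_k>0$, and $M_k=\lceil 2^{nR_k}\rceil$ codewords. Its letters are drawn i.i.d. from $p_k$, independently of the other codebooks. The total number of codewords is $M$. Different entries of the codebooks count as distinct codewords even if their strings coincide.

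The channel $W(y|x_1,\dots,x_K)$ has a finite output alphabet $\mathcal Y$. Senders may share a codebook, in which case $W$ is required to be symmetric in their inputs. If none do, the codebooks are *private*.

The message tuples $I_1,\dots,I_N$ are i.i.d. and independent of the codebooks. For some constant $\Lambda$, their law $\mu_n$ satisfies
$$\Lambda^{-1}\le \mu_n(i)\prod_k M_k\le\Lambda\qquad\text{for all } i\in\prod_k[M_k].$$
The senders thus need not be independent. A tuple $i$ selects the input string $x(i)$, and the output of block $s$ is $\mathbf Y_s\in\mathcal Y^n$.

Single-letter quantities refer to the law $p_1\cdots p_KW$ of $(X,Y)=(X_1,\dots,X_K,Y)$. With $R_S=\sum_{k\in S}R_k$, the interior of the multiple-access region is
$$R_S<I(X_S;Y|X_{S^c})\qquad\text{for all nonempty }S\subseteq[K].\tag{1}$$

### B. Performance Evaluation

Let $E_s$ be the set of codewords sent in block $s$.

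*Definition 1:* A **pattern decoder** $\phi$ maps $\mathbf Y_1,\dots,\mathbf Y_N$ to finite sets of labels $\hat E_1,\dots,\hat E_N$. Its **pattern error** $e(\phi)$ is the least fraction of blocks that must be discarded for the following to hold: some injection $\Phi$, from the codewords of the retained blocks into the labels, satisfies $\Phi(E_s)=\hat E_s$ for every retained $s$.

For private codebooks we also ask the decoder to partition its labels into classes. The **separation error** $e^+(\phi)$ is defined in the same way, with the added demand that two codewords have the same sender exactly when their labels have the same class. If $e^+$ is small, the decoder has found the number of senders and the pattern of each sender's stream.

### C. Regular Candidates

Put $\tau=n^{-1/4}$ and $r_n=\lfloor\log\log n\rfloor$.

A *candidate* $\mathcal C$ is a guess at the system and its codewords. It specifies senders, their assignment to codebooks (each of which is used), alphabets of the form $[a]$, distributions $p_k$, a channel $W$, and all codeword strings. Its probabilities are multiples of $1/n$. For a candidate we write
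$$R_k=\tfrac1n\log M_k,\qquad R=R_{[K]},\qquad \sigma_k=H(p_k)-R_k,\qquad h=R+H(Y|X),$$
and $\sigma_S=\sum_{k\in S}\sigma_k$. The number $h$ is the rate needed to describe an output by giving its messages and then its noise. The distributions $W(\cdot|x)$ are called *rows*.

*Definition 2:* For an integer $L\ge3$, a candidate has **level** $L$ if:

- **L1** $K\le L$, and always $|\mathcal X_k|\le L$, $p_k(x)\ge1/L$ and $R_k\ge 1/L$.
- **L2** $R_S\le I(X_S;Y|X_{S^c})-1/L$ for all nonempty $S$. Equivalently, $H(X_S|Y,X_{S^c})\le\sigma_S-1/L$.
- **L3** Unequal rows are at $\ell_1$ distance at least $1/L$. For each $k$, the letter $x_k$ is determined by the map $x_{-k}\mapsto W(\cdot|x_k,x_{-k})$, where $x_{-k}$ denotes the other inputs.

A codeword, a tuple $i$, or a pair $(i,y)$ is *typical* if its joint type is within $\ell_1$ distance $n^{-1/3}$ of the corresponding marginal of $p_1\cdots p_KW$. The same term applies to subtuples. At level $L$ we have $\sigma_k\ge1/L$. For large $n$, the codewords of a typical tuple are typical and distinct.

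*Definition 3:* A candidate is **regular** if the following hold for all $r\le r_n$ and all senders $k_1,\dots,k_r$, with repetitions allowed. Here $(c_1,\dots,c_r)$ ranges over lists of distinct typical codewords, with $c_l$ in the codebook of $k_l$.

- **R1** Every list has $\hat H(c_1,\dots,c_r)\ge\sum_l\sigma_{k_l}-\tau$.
- **R2** For every $u\in[r_n]^n$ and every joint type $Q$ of $(U,C_1,\dots,C_r)$, the number of lists having joint type $Q$ with $u$ is at most
$$\max_{S\subseteq[r]}2^{\,n\left(H_Q(C_S|U,C_{S^c})-\sum_{l\in S}\sigma_{k_l}+\tau\right)}.$$

Regularity says that small groups of codewords show no more structure than chance would produce. To see its purpose, consider two binary senders added modulo two. Shift half of the first codebook by a string $v$, and adjoin to the second codebook its own shift by $v$. This explains the same outputs at a cost of one bit per block, but gives the wrong pattern. Condition R2 with $u=v$ excludes it.

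### D. Statement of Results

*Theorem 1:* There is a pattern decoder $\phi_U$, depending only on $\mathcal Y$, with the following property. For every system satisfying (1), and every $N=N_n$ with $N/M\to\infty$, we have $e(\phi_U)\to0$ in probability. If the codebooks are private, then also $e^+(\phi_U)\to0$ in probability.

*Theorem 2:* Suppose that $N/M\to\infty$ and that $e(\phi)\to0$ in probability for some decoder, which may know the system and the codebooks. Then $R_S\le I(X_S;Y|X_{S^c})$ for all $S$.

The *parity system* has three private uniform binary codebooks of common rate $R_1$, uniform message tuples, and output $Y=X_1\oplus X_2\oplus X_3\oplus Z$, where $Z$ is Bernoulli$(q)$. We take $3R_1<1-h_b(q)$, so that (1) holds.

*Theorem 3:* Consider the parity system with $N=\lambda M_1$.

1) If $1\le\lambda=o(\sqrt{M_1})$, then with high probability the messages are such that, conditionally on them, every set of at most $M_1/(30\lambda^2)$ outputs consists of independent uniform strings.

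2) If $\lambda$ tends to a finite positive limit, there is $\eta>0$ such that $\mathrm P(e(\phi)\le\eta)\to0$ for every decoder that is not given the codebooks.

Thus the sample size in Theorem 1 cannot be lowered to any constant multiple of $M$. In the setting of part 1, any similarity score of a group of the stated size has the same law whether or not the group shares codewords.

## III. Decoder Description and Performance

An *explanation* of the data consists of a level $L$, a regular candidate of that level, and message tuples $J_1,\dots,J_N$ of the candidate, such that all but at most $\tau N$ of the pairs $(J_s,\mathbf Y_s)$ are typical. Its *cost*, computed from the candidate's own parameters, is
$$h+g^2\rho,\qquad\text{where } g=L^L \text{ and } \rho=M/N+\tau.\tag{2}$$

Only finitely many explanations cost at most $\log|\mathcal Y|+1$. The decoder $\phi_U$ selects a cheapest one among them, and answers arbitrarily if there is none. It outputs the set of codewords of $J_s$ as $\hat E_s$. Finally, it partitions the candidate's codewords into as many classes as the candidate has senders, so as to maximize the number of sets $\hat E_s$ that meet every class.

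The analysis has four stages:

1) Sec. III-A shows that the truth is an explanation.
2) Sec. III-B shows that the selected explanation has bounded level and $o(N)$ codewords.
3) Secs. III-C and III-D prove the rigidity theorem, which is deterministic.
4) Sec. III-E applies it to the sample and completes the proof of Theorem 1.

We repeatedly use the following union bound. If each of $a$ independent events has probability at most $2^{-\gamma n}$, where $\gamma\ge0$, then
$$\mathrm P(\text{at least } b \text{ of them occur})\le2^{a-\gamma nb}.\tag{3}$$

### A. The True Explanation

Delete input letters of probability zero, and merge letters on which the channel acts identically. The symmetry of $W$ makes this consistent among senders that share a codebook. Neither the joint law of messages and outputs nor (1) changes.

Round the probabilities to multiples of $1/n$, treating equal rows alike. With the true codewords this gives a candidate $\mathcal C$. By (1), it has some fixed level $L_0$ for all large $n$.

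*Lemma 4:* With high probability, $\mathcal C$ and $I_1,\dots,I_N$ form an explanation of level $L_0$.

*Proof:* The codewords of a block are distinct except with exponentially small probability. By Chebyshev's inequality, $(I_s,\mathbf Y_s)$ is therefore atypical with probability $O(n^{-1/3})=o(\tau)$. Markov's inequality bounds the number of atypical pairs.

For regularity, note that there are $2^{o(n\tau)}$ choices of $r$, senders and joint type. Also, $r\le r_n$ distinct codewords equal prescribed typical strings with probability at most $2^{-n(\sum_lH(p_{k_l})-o(\tau))}$. The expected number of lists violating R1 is hence at most $2^{-n\tau+o(n\tau)}$.

For R2, fix $u$ and $Q$. Let $Z$ be the number of lists, and write the asserted bound as $z2^{n\tau}$. Expand $\mathbb E Z^n$ as a sum over sequences of $n$ lists, and expose their codewords in order. Suppose the next list has previously unused codewords exactly in the positions $S$. It can be chosen in at most $(nr)^r\prod_{l\in S}M_{k_l}$ ways. Given the past, it is counted by $Z$ with probability at most
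$$2^{\,n\left(H_Q(C_S|U,C_{S^c})-\sum_{l\in S}H(p_{k_l})+o(\tau)\right)}.$$
Summing over $S$ at each step gives $\mathbb EZ^n\le(z2^{o(n\tau)})^n$. Thus $\mathrm P(Z>z2^{n\tau})\le2^{-n^2\tau/2}$, which allows a union bound over the $r_n^n$ strings $u$. ∎

### B. Size of the Selected Explanation

Unprimed symbols now refer to the true explanation, so $g=L_0^{L_0}$ and $\rho\to0$. Since $h\le\log|\mathcal Y|$, this explanation is among those the decoder considers. Primed symbols refer to a competitor $\mathcal C'$. Let $T(\mathcal C')$ be the set of outputs typical with some tuple of $\mathcal C'$.

For large $n$, uniformly in $L'$ and $M'$,
$$\#\{\mathcal C'\text{ of level }L'\text{ with }M'\text{ codewords}\}\le2^{g'nM'},\qquad |T(\mathcal C')|\le2^{n(h'+g'\tau)}.\tag{4}$$
For the first bound, the strings can be chosen in at most $(L')^{nM'}$ ways, the probabilities in $(n+1)^{2g'|\mathcal Y|}$ ways, and the remaining data in $(g')^3(M')^{L'}$ ways. For the second, there are at most $(n+1)^{g'|\mathcal Y|}$ joint types, and typicality fixes the conditional entropy of the output to within $2n^{-1/3}\log(g'|\mathcal Y|n)$.

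Let $F$ be either empty or the set of senders assigned to one largest codebook.

*Lemma 5:* Condition on the codebooks of the senders outside $F$, assumed to satisfy R2. Condition also on distinct messages for the senders in $F$ in block $s$. Then for large $n$ and every $y$,
$$\mathrm P\big(\mathbf Y_s=y,\ (I_s,y)\text{ typical}\big)\le\begin{cases}2^{-n(h-2\tau)},&F=\emptyset,\\ 2^{-n(h+1/L_0-2\tau)},&F\ne\emptyset.\end{cases}$$

*Proof:* Let $G=F^c$. Each subtuple $i_G$ has conditional probability at most $\Lambda^22^{-nR_G}$. Averaging over the codewords of $F$ leaves a memoryless channel with input $x_G$. If $(i_G,y)$ is typical, this channel gives $y$ probability at most $2^{-n(H(Y|X_G)-o(\tau))}$. By R2 with $u=y$, the number of such $i_G$ is at most
$$\max_{D\subseteq G}2^{\,n(R_{G\setminus D}-I(X_{G\setminus D};Y|X_D)+\tau+o(\tau))}.$$
The product of the three bounds is at most $\max_{D\subseteq G}2^{-n(R_D+H(Y|X_D)-2\tau)}$. Now
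$$R_D+H(Y|X_D)=h+I(X_{D^c};Y|X_D)-R_{D^c},$$
and L2 applies unless $D=[K]$. ∎

*Lemma 6:* There is a constant $L_1\ge L_0$ such that, with high probability, the selected explanation satisfies
$$L'\le L_1,\qquad M'/N\le2g^2\rho,\qquad h'\le h+g^2\rho.$$

*Proof:* Say that a set $T$ *catches* block $s$ if $(I_s,\mathbf Y_s)$ is typical and $\mathbf Y_s\in T$. On the event of Lemma 4, the selected $T(\mathcal C')$ catches at least $(1-2\tau)N$ blocks, and
$$h'+(g')^2\rho'\le h+g^2\rho.\tag{5}$$
This gives the third assertion.

Consider a fixed candidate with $h'\le h-4g'\rho'$. By (4) and Lemma 5 with $F=\emptyset$, its set catches each block with probability at most $2^{-4g'nM'/N-2}$, independently given the codebooks. By (3), it catches half of the blocks with probability at most $2^{-2g'nM'}$. By (4), these probabilities sum to $o(1)$ over all levels and candidates. So with high probability the selected candidate has $h'>h-4g'\rho'$. Since $g'\ge27$, (5) yields
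$$(g')^2\rho'\le2g^2\rho.\tag{6}$$
This gives the second assertion.

To bound the level, we show that the selected codebooks cannot be too small. Let $F$ be nonempty, and let its codebook have size $M_1\ge M/K$. Choose $N_0=\lfloor M_1/(8\Lambda K^2)\rfloor$ distinct blocks at random, independently of everything else. Call a chosen block *fresh* if its $F$-messages are distinct and occur in no earlier chosen block.

Given the earlier chosen blocks, each fails to be fresh with probability at most $1/8$. So with high probability at least $3N_0/4$ are fresh. By Markov's inequality, the selected $T(\mathcal C')$ also catches at least $3N_0/4$ chosen blocks with high probability. It then catches at least $N_0/2$ fresh ones. Moreover, $|T(\mathcal C')|\le2^{n(h+1/(3L_0))}$ by (4) and (5).

Now fix a set $T$ of at most this size. Condition on the other codebooks and on the $F$-messages of the chosen blocks. The fresh blocks are independent, and by Lemma 5 each is caught with probability at most $2^{-n/(2L_0)}$. By (3), $T$ catches $N_0/2$ of them with probability at most $2^{N_0-nN_0/(4L_0)}$. At most $N_0^2\,2^{nN_0/(10L_0)}$ choices of level and candidate have $g'M'\le N_0/(10L_0)$. With high probability, none of these is selected.

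Hence $g'M'\ge cM$ for a constant $c\in(0,1]$, and so $g'\rho'\ge c\rho$. With (6), this gives $g'\le2g^2/c$. ∎

### C. Matching Signals

In this subsection and the next, $\mathcal C$ and $\mathcal C'$ are arbitrary deterministic candidates.

*Theorem 7 (Rigidity):* For every $L\ge3$ there is $\epsilon>0$ such that the following holds for large $n$. Let $\mathcal C$ and $\mathcal C'$ be regular candidates of level $L$ with $h'\le h+\epsilon$. Then there exist a set $B\subseteq\mathcal Y^n$ with $|B|\le2^{n(h-\epsilon)}$, and an injection $\Phi$ from a set of codewords of $\mathcal C$ into those of $\mathcal C'$, with this property. Whenever $y\notin B$, $(i,y)$ is typical for $\mathcal C$, and $(j,y)$ is typical for $\mathcal C'$, the map $\Phi$ sends the codewords of $i$ onto those of $j$.

We need the canonical product Ramsey theorem of Rado [24]. A function $f$ on $A_1\times\dots\times A_d$ is *canonical* if there is $D\subseteq[d]$ such that $f(b)=f(\tilde b)$ exactly when $b_D=\tilde b_D$. The theorem says that for all $d$ and $m$ there is $m^*$ such that every function on $[m^*]^d$, with any range, is canonical on some product of sets of size $m+1$. By iteration, one $m^*$ serves simultaneously for any $L$ functions and every $d\le L$.

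Let $\xi(x)=h_b(x)+xL\log L$. Choose $\alpha\in(0,1/4)$, and then an integer $m\ge2L^4$, so that
$$\xi(2\alpha)\le\frac1{8L},\qquad L\Big(1-\frac1L\Big)^m\le\frac{\alpha}{4L}.$$
Take $m^*$ as above, and set
$$\nu=(m^*)^L,\quad \kappa=\frac{\alpha^2}{16L^2},\quad \delta=\frac{\alpha}{(m+1)^L},\quad \beta=\min\Big\{\Big(\frac{\delta}{6L}\Big)^2,\frac{\kappa}{100\nu}\Big\},\quad \epsilon=\frac\beta3 .$$
All $o(1)$ terms below depend only on $L$ and $\mathcal Y$. Conditions R1 and R2 are used only with boundedly many codewords and bounded alphabets. They therefore apply for large $n$, and summing over joint types costs a factor $2^{o(n)}$.

Let $w(i)$ be the string of rows selected by $x(i)$, and define $w'(j)$ likewise. Two rows are *close* if their $\ell_1$ distance is below $1/(2L)$. By L3, each row of either channel is close to at most one distinct row of the other. Typical tuples $i$ and $j$ are *matched* if $w(i)$ and $w'(j)$ are close at all but at most $\delta n$ coordinates.

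Call $(i,j,y)$ a *common triple* if $(i,y)$ and $(j,y)$ are both typical. Call it *clean* if, in addition,
$$\hat I(x(i);y\,|\,x'(j))<\beta\qquad\text{and}\qquad\hat I(x'(j);y\,|\,x(i))<\beta .$$

*Lemma 8:*

1) At most $2^{n(h-2\epsilon+o(1))}$ common triples are not clean.

2) The tuples of a clean triple are matched. If a clean triple exists, then $R'\le R+4\beta/3+o(1)$.

3) If $i$ and $j$ are matched, then for every nonempty $S\subseteq[K]$,
$$\hat H\big(x_S(i)\,|\,x_{S^c}(i),x'(j)\big)\le\sigma_S-\frac1{2L},\tag{7}$$
and symmetrically. Every tuple has at most $2^{o(n)}$ matches.

*Proof:* 1) Fix $j$, put $u=x'(j)$, and fix a joint type $Q$ of $(u,x(i),y)$ for which the first condition of cleanness fails. By R2, the number of pairs $(i,y)$ of this type has exponent at most $o(1)$ plus the maximum over $S$ of
$$H_Q(X_S|U,X_{S^c})+H_Q(Y|U,X)-\sigma_S .$$
For $S=\emptyset$ this is at most $H_Q(Y|U)-\beta$. For other $S$, the chain rule and L2 bound it by
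$$H_Q(Y|U)+H_Q(X_S|Y,X_{S^c})-\sigma_S\le H_Q(Y|U)-1/L+o(1).$$
Typicality of $(j,y)$ gives $H_Q(Y|U)=h'-R'+o(1)$. Summing over $j$ leaves at most $2^{n(h'-\beta+o(1))}$ triples. Symmetrically, the second condition fails for at most $2^{n(h-\beta+o(1))}$ triples.

2) Apply Pinsker's inequality under the joint type of a clean triple. The conditional law of the output given both inputs is within $\sqrt{2\beta}+o(1)$, in mean $\ell_1$ distance, of each of the two rows. The mean distance between $w(i)$ and $w'(j)$ is thus at most $3\sqrt\beta$. The fraction of coordinates at which they are not close is at most $6L\sqrt\beta\le\delta$.

Cleanness also gives $\hat H(y|x(i))-\hat H(y|x'(j))<\beta$. That is, $(h-R)-(h'-R')\le\beta+o(1)$, which implies the bound on $R'$.

3) Fano's inequality gives $\hat H(w(i)|x'(j))\le\xi(\delta)\le1/(8L)$. The output depends on the input only through its row. Typicality, data processing and L2 therefore give
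$$\hat H(x_S(i)|x_{S^c}(i),w(i))\le\sigma_S-1/L+o(1).$$
Adding the two bounds proves (7). In R2 with $u=x'(j)$, the maximum is then attained at $S=\emptyset$, which bounds the number of matches. ∎

### D. Matching Codewords

Lemma 8 relates whole tuples. We must now show that this relation respects their division into codewords.

Put $\bar R=\max(R,R')$. A *dense matching* is a set of at least $2^{n(\bar R-4\beta)}$ matched pairs in which no tuple is repeated on either side. An *anchor* is a string of length $n$ over at most $L^{2mL}$ letters. Typical codewords $c$ of $\mathcal C$ and $c'$ of $\mathcal C'$ are *twins* via an anchor $a$ if
$$\hat H(c|c',a)\le\frac1{8L}\qquad\text{and}\qquad\hat H(c'|c,a)\le\frac1{8L}.$$
The anchor *resolves* a matched pair $(i,j)$ if the codewords of $i$ and $j$ can be paired off bijectively as twins via $a$.

*Lemma 9:* For every dense matching, some anchor resolves at least $2^{n(R'-5\beta\nu)}$ of its pairs.

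*Proof:* Regard the matching as an injection $\psi$ from a set $\mathcal J$ of tuples of $\mathcal C'$ into the tuples of $\mathcal C$. The density of $\mathcal J$ is at least $2^{-4\beta n}$, and $R-R'\le4\beta$.

*Step 1: Most lists are generic.* Call a list of tuples $i^0,\dots,i^m$ of either candidate *generic* if it meets two conditions. First, each sender's $m+1$ codewords are distinct. Second, at all but at most $\alpha n/2$ coordinates, each sender's codewords in $i^1,\dots,i^m$ display every letter of its alphabet.

We claim that lists of typical tuples that are not generic form a fraction at most $2^{-\kappa n}$ of all lists. Repetitions account for a fraction $O(2^{-n/L})$. Suppose next that $m$ distinct typical codewords of sender $k$, of joint type $Q$, miss some letter at more than $\alpha n/(2L)$ coordinates. Under $p_k^m$, a letter is missed with probability at most $\alpha/(4L)$. Pinsker's inequality gives $D(Q\|p_k^m)\ge2\kappa$, and so $H(Q)\le mH(p_k)-2\kappa+o(1)$.

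Apply R2 with constant $u$. The exponent is at most $mR_k-2\kappa+o(1)$ for $S=[m]$, and at most $(m-1)R_k+o(1)$ for any other $S$. Since $R_k\ge1/L\ge2\kappa$, the claim follows.

*Step 2: There are many good grids.* Draw $m^*$ independent uniform messages for each sender of $\mathcal C'$. They form a *grid*, whose *cells* are the $(m^*)^{K'}$ tuples obtained by choosing one position for each sender. Applying Jensen's inequality once for each sender shows that all cells lie in $\mathcal J$ with probability at least $2^{-4\beta\nu n}$. When they do, Rado's theorem supplies a subgrid of side $m+1$ on which all $K$ components of $\psi$ are canonical as functions of position.

There are boundedly many subgrids. Hence a random grid of side $m+1$ lies in $\mathcal J$ and is canonical with probability $\Omega(2^{-4\beta\nu n})$. Index its positions by $\{0,\dots,m\}^{K'}$. Its diagonal cells $j^0,\dots,j^m$ are independent uniform tuples, and they determine the grid.

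Call the grid *good* if it lies in $\mathcal J$, is canonical, and both its diagonal and the image of its diagonal are generic. By Step 1 and the injectivity of $\psi$, the last two requirements remove probability at most $(1+2^{4\beta(m+1)n})2^{-\kappa n}$. So a random grid is good with probability at least $2^{-5\beta\nu n}$.

*Step 3: On a good grid, $\psi$ acts sender by sender.* Let $D_k\subseteq[K']$ be the set of directions on which the $k$th component of $\psi$ depends. Each $D_k$ is nonempty because the image of the diagonal is generic. The sets $D_k$ cover $[K']$ because the cells are distinct and $\psi$ is injective.

Suppose that some $|D_k|\ge2$. The images of the cells then contain at least $(m+1)^2$ distinct codewords. If the images are listed in any order, at least $(m+1)^2/L$ of them introduce a new codeword.

Let $u$ consist of all codewords of $\mathcal C'$ in the grid, so $\hat H(u)\le(m+1)L\log L$. Suppose an image introduces new codewords in the positions $S$. By (7), they add at most $\sigma_S-1/(2L)$ to the joint empirical entropy of $u$ and the earlier codewords. Writing $\Sigma$ for the sum of $\sigma$ over all distinct codewords in the images, their joint empirical entropy is therefore at most
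$$\Sigma+(m+1)L\log L-\frac{(m+1)^2}{2L^2}<\Sigma-1 .$$
This contradicts R1.

Thus $D_k=\{\pi(k)\}$ for a surjection $\pi:[K]\to[K']$, and $K\ge K'$. The argument so far is symmetric in the two candidates. Applying it to $\psi^{-1}$ gives $K'\ge K$, so $\pi$ is a bijection.

*Step 4: A good grid produces twins.* Renumber the senders so that $\pi$ is the identity. Let $c_k^b$ and $c_k'^{\,b}$ be the $k$th codewords of $\psi(j^b)$ and $j^b$. By Step 3, the tuples $(c_k^{b_k})_k$ and $(c_k'^{\,b_k})_k$ are matched for all $b_1,\dots,b_K$. Let the anchor $a$ consist of all $c_k^b$ and $c_k'^{\,b}$ with $b\ge1$.

Consider a coordinate $t$ at which the anchor displays every letter for every sender on both sides, and at which the two rows of every cell are close. This excludes at most $(\alpha+(m+1)^L\delta)n=2\alpha n$ coordinates.

Fix $k$. For any letters $x_{-k}$, the symbol $a_t$ lets us find positions $b_l\ge1$, for $l\ne k$, with $c^{b_l}_{l,t}=x_l$. Put $b_k=0$. At coordinate $t$, the $W'$-row of this cell is determined by $(a_t,c'^{\,0}_{k,t})$. So is the unique $W$-row close to it, which is $W(\cdot|c^0_{k,t},x_{-k})$. As $x_{-k}$ was arbitrary, L3 shows that $c^0_{k,t}$ is a fixed function of $(a_t,c'^{\,0}_{k,t})$ at these coordinates.

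Fano's inequality gives $\hat H(c_k^0|c_k'^{\,0},a)\le\xi(2\alpha)\le1/(8L)$, and the reverse bound is symmetric. Hence $a$ resolves $(\psi(j^0),j^0)$.

Finally, $a$ depends only on $j^1,\dots,j^m$. By Step 2 and averaging, some choice of these tuples gives a good grid for at least $2^{n(R'-5\beta\nu)}$ values of $j^0$. ∎

*Proof of Theorem 7:* If there is no clean triple, the theorem follows from part 1 of Lemma 8. Otherwise $\bar R\le R+4\beta/3+o(1)$.

Build a family $\mathcal A$ of anchors greedily. As long as the unresolved matched pairs contain a dense matching, add the anchor given by Lemma 9. There are at most $2^{n(R'+o(1))}$ matched pairs, so the process stops with $|\mathcal A|\le2^{6\beta\nu n}$. Every pair still unresolved meets a maximal matching of such pairs, and each tuple has $2^{o(n)}$ matches. At most $2^{n(\bar R-4\beta+o(1))}$ pairs therefore remain unresolved.

We next show that different anchors rarely disagree. Call a typical codeword $c$ of either candidate *ambiguous* if there are another typical codeword $\tilde c$ of the same candidate and $a,\tilde a\in\mathcal A$ with
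$$\hat H(\tilde c|c,a,\tilde a)\le\frac1{4L}\qquad\text{and}\qquad\hat H(c|\tilde c,a,\tilde a)\le\frac1{4L}.$$
Let $c$ belong to sender $k$, and apply R2 with $r=2$ and $u=(a,\tilde a)$. Up to $o(1)$, the exponent is zero for empty $S$, negative for singletons, and at most $R_k-3/(4L)$ for the pair. Since $R_k\ge1/L$ and $12\beta\nu<1/(4L)$, summing over the anchors shows that at most a fraction $2^{-n/(2L)}$ of each codebook is ambiguous.

If a codeword has two different twins via anchors in $\mathcal A$, the chain rule makes both twins ambiguous. So among unambiguous codewords the twin relation is a partial injection. This is $\Phi$.

Call a matched pair *bad* if it is unresolved or contains an ambiguous codeword. As $4\beta\le1/(2L)$, there are at most $2^{n(\bar R-4\beta+o(1))}$ bad pairs. Let $B$ consist of the outputs of all common triples that are not clean, and all outputs typical with the first tuple of a bad pair. Then
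$$|B|\le2^{n(h-2\epsilon+o(1))}+2^{n(\bar R-4\beta+h-R+o(1))}\le2^{n(h-\epsilon)}.$$
A common triple with $y\notin B$ is clean. Its tuples are matched, resolved and free of ambiguous codewords, so $\Phi$ pairs their codewords as required. ∎

### E. From Codewords to Patterns

*Proof of Theorem 1:* Apply Theorem 7 at level $L_1$, and put $g_1=L_1^{L_1}$. Condition on regular true codebooks. For each regular competitor $\mathcal C'$ of level $L_1$ with $h'\le h+\epsilon$, fix a set $B$ and an injection $\Phi$. These do not depend on the sample.

By Lemma 5, $B$ catches each block with probability at most $2^{-\epsilon n/2}$. By (3), it catches $(2N/n+4g_1M')/\epsilon$ or more blocks with probability at most $2^{-2g_1nM'}$. By (4), with high probability this happens for no competitor.

By Lemma 6, the selected candidate is one of these competitors and has $M'=o(N)$. Discard the blocks caught by its set $B$, and those that are atypical in either explanation. Only $o(N)$ blocks are lost, and $\Phi(E_s)=\hat E_s$ on all others. Hence $e(\phi_U)\to0$, and $K'=K$ with high probability.

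Now suppose that the codebooks are private. Grouping labels by the senders of their preimages makes every retained $\hat E_s$ meet every class. The decoder's partition therefore achieves this for $N-o(N)$ blocks. Pull that partition back through $\Phi$ to a $K$-coloring of the true codewords, extended arbitrarily.

There are $K^M$ colorings, and $M=o(N)$. By Hoeffding's inequality, with high probability the empirical law of a block's color vector is within $o(1)$ of its law under $\mu_n$, for all colorings at once. For our coloring, the $K$ colors are thus distinct with probability $1-o(1)$ under $\mu_n$, and hence under the uniform law.

Under the uniform law the colors are independent, say with distributions $v_1,\dots,v_K$. So $\langle v_k,v_l\rangle=o(1)$ for $k\neq l$. Let $\pi(k)$ be a most likely color under $v_k$. It has probability at least $1/K$, so $v_l(\pi(k))=o(1)$ for $l\ne k$. It follows that $\pi$ is a permutation and $v_k(\pi(k))=1-o(1)$.

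The color vector therefore equals $\pi$ with probability $1-o(1)$ under the uniform law, under $\mu_n$, and in the sample. Discarding the other blocks proves $e^+(\phi_U)\to0$. ∎

## IV. Converse Results

### A. Rates

*Proof of Theorem 2:* Given the decoder's output, all messages can be specified by four items:

- the discarded set, in $N$ bits;
- the messages of the discarded blocks, in $O(nNe(\phi))$ bits;
- the inverse of $\Phi$, in $O(M\log M)$ bits;
- the assignment of codewords to senders in the retained blocks, in $O(N)$ bits.

The expected total is $o(nN)$. The blocks are i.i.d. given the codebooks $\mathcal C$, so the tuple $V=I_1$ satisfies $H(V|\mathbf Y_1,\mathcal C)=o(n)$. Therefore
$$nR_S-2\log\Lambda\le H(V_S|V_{S^c})\le I(V_S;\mathbf Y_1|V_{S^c},\mathcal C)+o(n)\le nI(X_S;Y|X_{S^c})+o(n).$$
The last step is the usual single-letter bound. It uses that the inputs at each coordinate have law $p_1\cdots p_K$ whenever the transmitted codewords are distinct, an event of probability $1-o(1)$. ∎

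### B. Similarity and Sample Size

*Proof of Theorem 3:* 1) Call a nonempty set of blocks *even* if it uses every codeword an even number of times. Its size $d$ must be even. A union bound over pairings shows that a given set is even with probability at most $(d/M_1)^{3d/2}$. The expected number of even sets of size at most $M_1/(30\lambda^2)$ is thus at most
$$\sum_{2\le d\le M_1/(30\lambda^2)}\Big(\frac{8\lambda^2d}{M_1}\Big)^{d/2}=O(\lambda^2/M_1)=o(1).$$
If there are none, the codeword incidence vectors of any group of the stated size are linearly independent over $\mathbb F_2$. The corresponding sums of codewords are independent and uniform, and remain so after the noise is added.

2) Let $U$ be the set of blocks whose third message occurs in no other block. By standard occupancy estimates, there is $c>0$ such that with high probability $|U|\ge cN$ and the blocks outside $U$ use at least $cN$ different codewords of sender 1.

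Each output in $U$ is masked by a uniform codeword used nowhere else. Condition on all outputs, and on all messages except those of sender 1 in $U$. The remaining messages are still independent and uniform.

Fix a discarded set of size at most $\eta N\le cN/2$. Let $\mathcal V$ be the set of sender 1's codewords in the retained blocks outside $U$, so $|\mathcal V|\ge cN/2$. For $v\in\mathcal V$, the label $\Phi(v)$ must occur in exactly the same retained blocks outside $U$ as $v$ does. Each label is thus compatible with at most one $v\in\mathcal V$, and this is determined by the conditioning.

A retained block in $U$ must have exactly three labels, so at least $|\mathcal V|-3$ values of its first message are ruled out. A valid $\Phi$ therefore exists with probability at most
$$\Big(1-\frac{cN/2-3}{M_1}\Big)^{cN/2}\le2^{-c'N},$$
where $c'>0$ does not depend on $\eta$. There are at most $2^{Nh_b(\eta)}$ discarded sets. Taking $\eta$ small enough that $h_b(\eta)<c'$ completes the proof. ∎

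## V. Remarks

The model of Misra and Weissman extends from clusters to factors with no loss in rate. The data required are governed by the number of causes, and not by the number of their combinations. For one sender, Theorem 1 replaces the infinite output stream of [1] by any number of outputs per codeword that tends to infinity.

There is no conflict with the impossibility results of [16], [17], which remix the factors by unrestricted maps. Here any rival factorization must act through codewords and a fixed channel applied coordinate by coordinate. A grid of side $m$ then has empirical entropy $O(m)$, while an entangled image of it would require order $m^2$. This is the content of Step 3 in Lemma 9.

Some limitations remain. Unlike [1], we take the blocklength as known, label the given sample, and prove convergence in probability. The alphabets and the number of senders are fixed as $n$ grows. The decoder is an exhaustive search. Whether some decoder running in time polynomial in $N$ attains Theorem 1 is open, and the parity system is a natural test case.

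## References

[1] V. Misra and T. Weissman, "Unsupervised learning and universal communication," in *Proc. IEEE ISIT*, 2013.

[2] V. Misra, *Universal Communication and Clustering*, Ph.D. thesis, Stanford University, 2014.

[3] A. Orlitsky, N. Santhanam, and J. Zhang, "Universal compression of memoryless sources over unknown alphabets," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[4] G. Hinton and R. Zemel, "Autoencoders, minimum description length and Helmholtz free energy," in *Advances in NIPS 6*, 1994.

[5] Z. Ghahramani, "Factorial learning and the EM algorithm," in *Advances in NIPS 7*, 1995.

[6] E. Romanov, T. Bendory, and O. Ordentlich, "On the role of channel capacity in learning Gaussian mixture models," in *Proc. COLT*, 2022.

[7] R. K. Raman and L. R. Varshney, "Universal joint image clustering and registration using partition information," arXiv:1701.02776.

[8] Y. Chachamovitz and N. Weinberger, "Error exponent bounds for optimal short-read clustering," arXiv:2606.21218.

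[9] V. D. Goppa, "Nonprobabilistic mutual information without memory," *Probl. Control Inf. Theory*, vol. 4, 1975.

[10] Y.-S. Liu and B. L. Hughes, "A new universal random coding bound for the multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] Y. Polyanskiy, "A perspective on massive random-access," in *Proc. IEEE ISIT*, 2017.

[12] R. C. Yavas, V. Kostina, and M. Effros, "Random access channel coding in the finite blocklength regime," arXiv:1801.09018.

[13] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" arXiv:1106.3616.

[14] D. A. Spielman, H. Wang, and J. Wright, "Exact recovery of sparsely-used dictionaries," in *Proc. COLT*, 2012.

[15] S. Arora, R. Ge, and A. Moitra, "New algorithms for learning incoherent and overcomplete dictionaries," in *Proc. COLT*, 2014.

[16] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

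[17] F. Locatello et al., "Challenging common assumptions in the unsupervised learning of disentangled representations," in *Proc. ICML*, 2019.

[18] A. Taleb and C. Jutten, "Source separation in post-nonlinear mixtures," *IEEE Trans. Signal Process.*, vol. 47, 1999.

[19] W. Zhang, Y. Wang, and Y. Gu, "Discrete causal representation learning," arXiv:2603.25017.

[20] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[21] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[22] S. Janson, K. Oleszkiewicz, and A. Ruciński, "Upper tails for subgraph counts in random graphs," *Israel J. Math.*, vol. 142, 2004.

[23] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.*, vol. 2, 1964.

[24] R. Rado, "Direct decomposition of partitions," *J. London Math. Soc.*, vol. 29, 1954.

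[25] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. Cambridge University Press, 2011.
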